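# Occam's Razor Implies the Generalization Disagreement Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks trained separately to zero training error tend to differ on about as many test points as each of them gets wrong. Existing theory derives this *Generalization Disagreement Equality* (GDE) from the assumption that the ensemble of networks is calibrated, which leaves calibration unexplained. We prove both properties for a standard idealization of training, in which a randomly initialized network is conditioned on fitting the data. Our networks have an infinitely wide body and a finite head of threshold units.

The result holds for **every** distribution and **every** labeling function on a finite domain, for a single pair of networks, trained on the same dataset or on different ones. The equality holds to accuracy $\varepsilon$ at all but $O(\varepsilon^{-4}\log(1/\varepsilon))$ doublings of the sample size after an initial range, and no interpolating learner can avoid exceptions altogether. For different datasets, the result extends to every interpolating learner of nearly minimal PAC-Bayesian complexity, and to the shortest program that fits the data.

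## 1 Introduction

Train a network twice, and count the unlabeled test points on which the two copies disagree. Why should this count reveal the test error? If both copies have error $e$, their disagreement could be anywhere between $0$ and $2e$. Yet Nakkiran and Bansal (2020) found it to be close to $e$ when the runs use independent datasets. Jiang et al. (2022) found the same when the runs share a dataset and differ only in their seeds.

The explanation of Jiang et al., which also forms Chapter 11 of Nagarajan (2021), is conditional. *If* the ensemble is calibrated, then disagreement equals error in expectation. That chapter leaves three questions open:

1. When should an ensemble of interpolating networks be calibrated?
2. Why does the equality hold for a single pair of networks?
3. Why does changing the seed have nearly the same effect as changing the data?

We answer these questions for *guess-and-check* training, which draws networks from the initialization until one fits the data. This is a widely studied model of deep learning (Mingard et al., 2021; Chiang et al., 2023; Buzaglo et al., 2024). We do not analyze stochastic gradient descent (SGD) itself.

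The mechanism is as follows. Consider a region where 70% of the labels are positive and no further pattern can be learned from the available data. The cheapest way to interpolate there is to predict positive on a random-looking 70% of the region. A learner that interpolates economically must therefore behave like a fresh draw of the labels. We show that every task splits into such regions at almost every scale.

### 1.1 Our contributions

1. We prove GDE and approximate calibration with no assumption on the distribution or the labels (Theorem 1). More generally, a network's predictions can replace the true labels in evaluating any independent classifier of comparable complexity. This also gives the feature calibration property conjectured by Nakkiran and Bansal, for this model.
2. We bound the deviation from GDE by the local drop of the learning curve (Theorem 2).
3. We prove GDE for a deterministic learner with no architecture, namely the shortest interpolating program (Theorem 3).

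### 1.2 Related work

**Disagreement.** Nakkiran and Bansal (2020) prove their conjectures for the nearest neighbor rule under regularity conditions. Kirsch and Gal (2022) point out the limits of assuming calibration. Lee et al. (2023) compute disagreement for random-feature regression. Kääriäinen (2005) and Bazinet et al. (2026) use disagreement with a certified model to bound the error from above. We know of no earlier proof of GDE for interpolating networks on arbitrary fixed tasks.

**Interpolation by Occam's razor.** The closest work is by Manoj and Srebro (2023), on shortest programs, and Harel et al. (2024), on minimal and random threshold networks. They show that noise can be memorized at a cost close to its entropy, and we use this idea. For a small teacher whose labels are flipped independently with probability $p$, Harel et al. obtain test error $2p(1-p)+o(1)$ by an information argument. That argument is the precursor of our Lemma 4. We assume neither a teacher nor a noise model.

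**Plateaus.** We use the principle that a bounded loss cannot drop at many scales. It underlies the regularity lemma of Trevisan et al. (2009) and outcome indistinguishability (Dwork et al., 2021). Błasiok et al. (2024) use it to show that minimizers of the population squared loss are multicalibrated at most network sizes. Eaton et al. (2026) use it to show that independently trained real-valued predictors nearly agree. Our networks instead interpolate hard labels, and their disagreement need not be small.

## 2 Theoretical setup

**Notations.** Let $\mathcal X$ be a finite input space, $\mathcal D$ a distribution on it, and $y:\mathcal X\to[K]$ an arbitrary labeling, where $K\ge2$. Label noise can be modeled by drawing $y$ once at random. We write $X\sim\mathcal D$ and $Y=y(X)$. A dataset $S$ consists of $m$ independent copies $(x_i,y_i)$ of $(X,Y)$. For classifiers $h,h'$, let

$$
\mathrm{TestErr}(h)=\Pr[h(X)\ne Y],\qquad \mathrm{Dis}(h,h')=\Pr[h(X)\ne h'(X)].
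$$

Entropies $H$, mutual informations $I$, and total variation distances $\mathrm{TV}$ between random variables are computed over $X$ with all classifiers held fixed. The symbol $\mathbb E$ averages over whatever remains. Constants in $O(\cdot)$ may depend on $K$.

**The network.** We say that $m$ has *level* $j$ if $2^j\le m<2^{j+1}$. The network used at level $j$ has two parts.

- The **body** outputs $w_j=\lceil2^{j/4}\rceil$ features. They are the signs of independent centered Gaussian processes on $\mathcal X$ with covariance matrix $\Sigma$. This is the law of a layer of sign units placed on an infinitely wide random network (see Agrawal et al., 2020). We normalize $\Sigma$ to have unit diagonal and assume that its least eigenvalue $\lambda$ is positive.
- The **head** has $j$ fully connected layers of $w_j$ sign units, followed by $K$ linear outputs. It predicts the class with the largest output. Its weights and biases are independent $\mathcal N(0,1)$ variables.

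Let $P_j$ be the law of the resulting classifier. For a ReLU body on $\{\pm1\}^d$ we have $\ln(1/\lambda)=O(\ln d)$; see Section 8.

**The learners.** Let $Z_j(S)$ be the probability that a draw from $P_j$ fits $S$. Guess-and-check outputs a draw from the conditional law $P_j(\cdot\mid S)$. Its *ensemble* $\tilde h_S(x)$ is the law of $h(x)$ under this draw.

A general interpolating learner maps $S$ to a distribution $Q_S$ over classifiers that fit $S$. Its PAC-Bayesian complexity satisfies

$$
\mathrm{KL}(Q_S\|P_j)=\ln\frac1{Z_j(S)}+\mathrm{KL}\big(Q_S\|P_j(\cdot\mid S)\big). \tag{1}
$$

Thus guess-and-check has the least complexity of any interpolating learner.

**Definition 1 (Efficient learners).** For $\eta\in[0,1]$, an interpolating learner is *$\eta$-efficient* if $\mathbb E\,\mathrm{KL}(Q_S\|P_j(\cdot\mid S))\le\eta m$.

Such a learner may favor a solution by a factor as large as $e^{\eta m}$ over guess-and-check.

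**Definition 2 (Admissible classifiers).** A random classifier is *admissible* at level $j$ if its law has KL divergence at most $(\ln K+4)2^{j+1}$ from $P_j$.

We will see that, beyond the initial levels, the output of every efficient learner is admissible, whatever labeling it was trained on.

**The learning curve.** For any $m$, define

$$
\Lambda_j(m)=\mathbb E_{|S|=m}\ln\frac1{Z_j(S)},\qquad G_j=\frac{\Lambda_j(2^j)}{2^j}.
$$

By the chain rule, as in Haussler et al. (1994),

$$
\Lambda_j(t+1)-\Lambda_j(t)=\mathbb E_{|S|=t}\big[-\ln\tilde h_S(X)_Y\big]. \tag{2}
$$

So $G_j$ is the test log-loss of the ensemble, averaged over sample sizes below $2^j$.

### 2.1 An insufficient explanation: the Bayesian one

Suppose that $y$ were drawn from $P_j$. Given $S$, the truth and two guess-and-check networks would be exchangeable, and GDE would hold on average over $y$. But this says nothing about a particular task, and real labelings are not drawn from a network's initialization. Below, $y$ is fixed and arbitrary.

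## 3 Main results

Call a map $q$ from $\mathcal X$ to probability vectors *calibrated* if $\Pr[Y=v\mid q(X)]=q(X)_v$ for every class $v$.

**Theorem 1 (GDE for every task).** Let $\varepsilon\in(0,1/2)$. For every $\mathcal X,\Sigma,\mathcal D$ and $y$, all but

$$
O\big(\varepsilon^{-4}\ln(1/\varepsilon)+\ln(1/\lambda)\big)
$$

levels $j$ have the following properties.

**(a) Different data.** Let $m$ be any sample size of level $j$, and let $h$ be the output of any $\eta$-efficient learner on $S$. Let $g_1,g_2$ be admissible, with $g_1$, $g_2$ and $(S,h)$ independent. Then

$$
\mathbb E\,\mathrm{TV}\Big(\big(g_1(X),g_2(X),h(X)\big),\ \big(g_1(X),g_2(X),Y\big)\Big)\le\varepsilon+\sqrt\eta .
$$

In particular, if $h'$ is the output of an efficient learner on an independent dataset of size $m$, then

$$
\mathbb E\,\big|\mathrm{Dis}(h,h')-\mathrm{TestErr}(h')\big|\le\varepsilon+\sqrt\eta .
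$$

**(b) Same data.** Let $m$ be uniform over the sample sizes of level $j$. Let $h,h'$ be two independent runs of guess-and-check on the same $S$. Then

$$
\mathbb E\,\big|\mathrm{Dis}(h,h')-\mathrm{TestErr}(h)\big|\le\varepsilon .
$$

**(c) Calibration.** There is a calibrated $q$, depending on neither $m$ nor $S$, such that for $m$ as in (b),

$$
\mathbb E\,\mathrm{TV}\big(\tilde h_S(X),q(X)\big)\le\varepsilon .
$$

In (c), TV is the distance between two probability vectors. The absolute values in (a) and (b) are inside the expectations, so these are statements about a single pair. Since $q$ does not depend on $S$, part (c) also says that varying the seed on one dataset reproduces the ensemble obtained by varying the dataset.

The next theorem identifies the good levels. For $\delta\in(0,1/2)$, set

$$
k=\lceil K^2/\delta\rceil,\qquad a=\lceil4\log_2(8k)\rceil,\qquad r=\lceil\log_2(2K/\delta)\rceil .
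$$

**Theorem 2 (A flat learning curve implies GDE).** There is a level $j_0=O(1/\delta+\ln(1/\lambda))$, independent of $\mathcal D$ and $y$, such that the following holds. Let $j\ge j_0+a$ and

$$
\Delta=\max\{G_{j-a}-G_{j+a},\,0\}+4\delta .
$$

Then (a), (b) and (c) hold at level $j$, with $\varepsilon$ replaced by $2(K\Delta)^{1/4}$, $9\Delta^{1/4}$ and $4\Delta^{1/2}$ respectively.

For our last result, let $|h|$ denote the prefix Kolmogorov complexity of the table of values of $h$. Here constants may also depend on the universal machine.

**Theorem 3 (GDE for the shortest program).** Let $\mathcal X=\{\pm1\}^d$, and let $h_S$ minimize $|h|$ among classifiers that fit $S$. Fix any $\mathcal D$, $y$ and $\varepsilon\in(0,1/2)$. For every $m$ outside $O(\varepsilon^{-4}\ln(1/\varepsilon)+\ln\ln(4d))$ levels, independent datasets $S,S'$ of size $m$ satisfy

$$
\mathbb E\,\big|\mathrm{Dis}(h_S,h_{S'})-\mathrm{TestErr}(h_{S'})\big|\le\varepsilon .
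$$

**Proof outline.** We first show that a larger network can imitate several smaller ones and memorize the remaining uncertainty at the price of its entropy (Section 5). Hence, where the learning curve is flat, a small reference ensemble already contains almost everything that current networks know about the labels. We then prove a refinement of Occam's bound (Section 6). It shows that a classifier which knows nothing further must pay extra to interpolate, unless it reproduces the label frequencies in each cell of the reference ensemble. An efficient learner has no room for that extra payment (Section 7).

## 4 Useful lemmas

We use convexity of KL, Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and

$$
\mathrm{TV}(p,q)^2\le\sum_v(\sqrt{p_v}-\sqrt{q_v})^2\le\mathrm{KL}(p\|q). \tag{3}
$$

We also use the change of measure behind PAC-Bayesian bounds (McAllester, 1999). For $W\ge0$,

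$$
\mathbb E_Q\ln W\le\mathrm{KL}(Q\|P)+\ln\mathbb E_PW. \tag{4}
$$

Every probability vector $q$ on $[K]$ has a *rounding*: a probability vector $q'$ whose entries are multiples of $2^{-r}$ and satisfy $q'_v\ge e^{-\delta}q_v$. To obtain it, assign $\lceil q_v(2^r-K)\rceil$ of the $2^r$ units to class $v$ and assign the remainder arbitrarily.

**Lemma 1 (Add-one estimator).** Let $N_v$ be the counts in $k$ independent draws from a distribution $p$ on at most $K^2$ outcomes. Let $\hat p_v$ be proportional to $N_v+1$. Then

$$
\mathbb E[-\ln\hat p_v]\le-\ln p_v+\delta,\qquad \mathbb E\,\mathrm{TV}(\hat p,p)\le\tfrac32\sqrt\delta .
$$

*Proof.* A binomial variable satisfies $\mathbb E[1/(N_v+1)]\le1/((k+1)p_v)$. Jensen's inequality gives the first claim, since $\ln\frac{k+K^2}{k+1}\le\delta$. For the second, $\hat p$ is within $K^2/k$ of the empirical distribution, whose expected distance from $p$ is at most $\frac12\sum_v\sqrt{p_v/k}\le\frac12\sqrt\delta$. ∎

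**Lemma 2 (Every head is reasonably likely).** Suppose $w_j\ge K$. Consider a map from $\{\pm1\}^{w_j}$ to $[K]$ that is computed by $j$ layers of at most $w_j$ threshold functions, with the class written in a $\pm1$ one-hot code in the last layer. The random head computes this map with probability at least $e^{-B_j}$, where $B_j=O(j^22^{3j/4})$.

*Proof.* Write $w=w_j$. We use the classical weight bound for threshold functions (Muroga, 1971). For a threshold function $\theta$, the polyhedron

$$
\{u:\ \theta(z)\langle u,(z,1)\rangle\ge1\text{ for all }z\in\{\pm1\}^w\}
$$

is nonempty and contains no line, so it has a vertex $u$. Cramer's rule and Hadamard's inequality give $\|u\|_\infty\le R:=(w+1)^{(w+1)/2}$.

Every vector within $\ell_\infty$ distance $1/(2(w+1)R)$ of $u/R$ also computes $\theta$. This cube has Gaussian measure $\exp(-O(w^2\ln 2w))$, and there are $jw$ independent units. Finally, the output layer reads the one-hot code correctly if its parameters are within $1/(2(w+1))$ of the corresponding coordinate projections. This has probability $\exp(-O(w\ln2w))$. ∎

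## 5 Larger networks can distill smaller ones

Let $s_j=\lceil7\lambda^{-1/2}\ln(r2^{j+3})\rceil$. Choose $j_0$ so that every $j\ge j_0$ satisfies

$$
j\ge a+2,\qquad w_{j-a}\ge K^2,\qquad 2^{j/4}\ge\max\{K^{2k}2^r,\ 2rs_j\},\qquad B_j+\ln2\le\delta2^j . \tag{5}
$$

We can take $j_0=O(1/\delta+\ln(1/\lambda))$. The architecture enters the rest of our argument only through the following lemma.

**Lemma 3 (Distillation).** Let $j\ge j_0$ and $2^j\le m\le2^{j+2}$. Let $g=(g_1,\dots,g_n)$ be a random tuple of $n\le2k$ classifiers. Suppose that its law has KL divergence at most $\delta2^j$ from $\Pi=P_{i_1}\otimes\dots\otimes P_{i_n}$, for some levels $i_1,\dots,i_n\le j-a$. Then

$$
\frac{\Lambda_j(m)}m\le\mathbb E\,H(Y\mid g(X))+3\delta .
$$

*Proof.* Fix a dataset $S$ of size $m$.

**Step 1: The body supplies coins.** Write each feature as $\mathrm{sign}(\sqrt\lambda\,\xi(x)+u(x))$, where $\xi\sim\mathcal N(0,I)$ and $u\sim\mathcal N(0,\Sigma-\lambda I)$ are independent. Given $u$, its values at different inputs are independent, with means $2\Phi(u(x)/\sqrt\lambda)-1$. Here $\Phi$ is the standard normal distribution function.

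With probability at least $0.48\sqrt\lambda$ we have $|u(x)|\le\sqrt\lambda$, and then this mean has magnitude at most $0.69$. Its expected magnitude is therefore at most $1-\sqrt\lambda/7$.

Form $r$ *coins*, each the product of its own $s_j$ features. Given all the $u$'s, the conditional mean $\beta$ of a coin at an input is a product of $s_j$ such means. Hence $\mathbb E|\beta|\le(1-\sqrt\lambda/7)^{s_j}\le1/(2rm)$.

Suppose that $S$ contains $m'$ distinct inputs. Any prescribed pattern of coins on these inputs has probability at least

$$
2^{-rm'}\,\mathbb E\prod(1-|\beta|)\ \ge\ 2^{-rm'}\Big(1-\sum\mathbb E|\beta|\Big)\ \ge\ \tfrac12\,2^{-rm'}, \tag{6}
$$

where the product and sum run over all pairs of a coin and an input.

**Step 2: The head combines networks and coins.** By the choice of $a$, we have $2k\,w_{j-a}\le w_j/2$. By (5), the coins use at most $w_j/2$ features. We can therefore reserve $n$ further disjoint blocks of features, of sizes $w_{i_1},\dots,w_{i_n}$. Place an auxiliary random head of the appropriate level on each block. This produces a tuple $g\sim\Pi$ that is independent of the coins.

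For each fixed tuple $g$, let $q'_g(\cdot\mid z)$ be a rounding of the law of $Y$ given $g(X)=z$, chosen arbitrarily when $z$ has probability zero. There is a table $T_g:[K]^n\times\{\pm1\}^r\to[K]$ whose output on $z$ and uniform bits has law $q'_g(\cdot\mid z)$.

A level-$j$ head can compute $T_g(g(x),\text{coins}(x))$ from the features as follows.

- The first $j-a$ layers run the auxiliary heads side by side and compute the coins. A parity of $s_j$ bits takes two layers and width $s_j$: compare the number of negative bits with $1,\dots,s_j$, then threshold the alternating sum. Values that are ready early are copied forward.
- The next layer compares all pairs of outputs of each auxiliary head and copies the coins.
- The next has one AND unit for each of the $K^n2^r$ entries of the table.
- The next has one OR unit for each class. The remaining layers copy these units.

All widths are at most $w_j$ by (5). The actual head is independent of the features and the auxiliary heads. By Lemma 2, it computes this map with conditional probability at least $e^{-B_j}$. Together with (6), this gives

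$$
Z_j(S)\ \ge\ \tfrac12e^{-B_j}\;\mathbb E_{g\sim\Pi}\prod_{i=1}^mq'_g\big(y_i\mid g(x_i)\big).
$$

Repeated inputs carry the same label, so they only add factors of at most one to this product.

**Step 3: Change of measure.** Apply (4) to replace $\Pi$ by the law of $g$ in the statement, and then average over $S$. We obtain

$$
\Lambda_j(m)\le B_j+\ln2+\delta2^j+m\big(\mathbb E\,H(Y\mid g(X))+\delta\big).
$$

The claim follows from (5) and $m\ge2^j$. ∎

Taking $n=0$ gives, for every labeling $y$,

$$
\Lambda_j(m)\le(\ln K+3)\,m\le km\qquad(j\ge j_0,\ \ 2^j\le m\le2^{j+2}). \tag{7}
$$

In particular, guess-and-check is well defined at these levels. By (1), (7) and convexity of KL, the output of every efficient learner is admissible.

### 5.1 The reference ensemble

Fix a level $i\ge j_0$. Draw $t$ uniformly from $\{0,\dots,2^i-1\}$ and draw a dataset of size $t$. Let $f=(f_1,\dots,f_k)$ be $k$ runs of level-$i$ guess-and-check on it. We call $f$ the *reference ensemble* of level $i$, and we always draw it independently of everything else.

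By convexity, (7), and monotonicity of $\Lambda_i$, the law of $f$ has KL divergence at most $k^22^i$ from $P_i^{\otimes k}$. Conditional entropy is at most the log-loss of the add-one estimator, so (2) and Lemma 1 give

$$
\mathbb E\,H(Y\mid f(X))\le G_i+\delta. \tag{8}
$$

Note that $3k^2\le\delta2^a$. Lemma 3 therefore applies to $f$ at every level $j\ge i+a$, and the learning curve is nearly monotone:

$$
G_j\le G_i+4\delta\qquad(i\ge j_0,\ \ j\ge i+a). \tag{9}
$$

## 6 An Occam bound that controls the predictions

The usual Occam bound controls the error of an interpolating classifier. By conditioning on the cells and labels of the training points, we can control the distribution of its predictions.

**Lemma 4 (Occam's bound within cells).** Let $P$ be any prior, let $h\sim Q_S$ be the output of any interpolating learner on $m$ examples, and let $c:\mathcal X\to[M]$ be a fixed map. Then

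$$
\begin{aligned}
\mathbb E\,\mathrm{TV}\big((c(X),h(X)),(c(X),Y)\big)^2\ \le\ &\frac{\mathbb E\,\mathrm{KL}(Q_S\|P)}m-H(Y\mid c(X))\\
&+2\sqrt{K\,\mathbb E\,I\big(Y;h(X)\mid c(X)\big)}+2K\sqrt{M/m}.
\end{aligned}
$$

*Proof.* For a cell $z$, a class $v$ and a fixed classifier $h$, write

$$
\begin{aligned}
\pi_z&=\Pr[c(X)=z], & q_{zv}&=\Pr[Y=v\mid c(X)=z],\\
p_{zv}&=\Pr[h(X)=v\mid c(X)=z], & b_{zv}&=\Pr[h(X)=v\mid c(X)=z,\ Y=v].
\end{aligned}
$$

Only $p$ and $b$ depend on $h$. We ignore cells of probability zero, and sums involving $b$ or $1/q$ run over pairs with $q_{zv}>0$.

**Change of measure.** Let $z_i=c(x_i)$ and

$$
W(h,S)=\prod_{i=1}^m\frac{\mathbb 1[h(x_i)=y_i]}{b_{z_iy_i}},
$$

with $0/0=0$. For fixed $h$, the factors are independent and have mean at most one. Hence $\mathbb E_S\mathbb E_{h\sim P}W\le1$. Since the learner interpolates, (4) and Jensen's inequality give

$$
\mathbb E\sum_i-\ln b_{z_iy_i}\le\mathbb E\,\mathrm{KL}(Q_S\|P).
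$$

Now use $-\ln b\ge-\ln q+2-2\sqrt{b/q}$. If $\hat\pi_{zv}$ is the fraction of training points in cell $z$ with label $v$, then

$$
\frac{\mathbb E\,\mathrm{KL}(Q_S\|P)}m\ \ge\ H(Y\mid c(X))+2-2\,\mathbb E\sum_{z,v}\hat\pi_{zv}\sqrt{b_{zv}/q_{zv}}. \tag{10}
$$

**Replacing the empirical frequencies.** We have $b_{zv}\le1$ and $\mathbb E|\hat\pi_{zv}-\pi_zq_{zv}|\le\sqrt{\pi_zq_{zv}/m}$. Therefore

$$
\mathbb E\sum_{z,v}\hat\pi_{zv}\sqrt{b_{zv}/q_{zv}}\ \le\ \mathbb E\sum_{z,v}\pi_z\sqrt{q_{zv}b_{zv}}+K\sqrt{M/m}. \tag{11}
$$

**Replacing $b$ by $p$.** Compare the law of $h(X)$ given $(c(X),Y)=(z,v)$ with its law given $c(X)=z$. By (3), their KL divergence is at least $(\sqrt{b_{zv}}-\sqrt{p_{zv}})^2$. Averaging over $(z,v)$ gives

$$
\sum_{z,v}\pi_zq_{zv}\big(\sqrt{b_{zv}}-\sqrt{p_{zv}}\big)^2\le I\big(Y;h(X)\mid c(X)\big).
$$

Let $\rho=\sum_{z,v}\pi_z(\sqrt{q_{zv}}-\sqrt{p_{zv}})^2$, so that $\sum_{z,v}\pi_z\sqrt{q_{zv}p_{zv}}=1-\rho/2$. By the Cauchy–Schwarz inequality,

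$$
\sum_{z,v}\pi_z\sqrt{q_{zv}b_{zv}}\ \le\ 1-\frac\rho2+\sqrt{K\,I\big(Y;h(X)\mid c(X)\big)}. \tag{12}
$$

Substituting (11) and (12) into (10), and using Jensen's inequality, bounds $\mathbb E\rho$ by the right-hand side of the lemma. By (3), the squared total variation distance is at most $\rho$. ∎

## 7 Proofs of the main results

### 7.1 Proof of Theorem 2

Let $f$ be the reference ensemble of level $j-a$, and write $\bar H=\mathbb E\,H(Y\mid f(X))$. We use two consequences of Lemma 3.

First, applying it to $f$ at level $j$ gives

$$
\Lambda_j(m)\le m(\bar H+3\delta)\qquad(2^j\le m\le2^{j+2}). \tag{13}
$$

Second, let $g$ be a tuple of $n\le k$ random classifiers, independent of $f$, whose law has KL divergence at most $2k^22^j$ from $P_j^{\otimes n}$. The joint divergence of $(f,g)$ is at most $3k^22^j\le\delta2^{j+a}$. Applying the lemma at level $j+a$, and then (8), gives

$$
\mathbb E\,H\big(Y\mid f(X),g(X)\big)\ \ge\ G_{j+a}-3\delta\ \ge\ \bar H-\Delta. \tag{14}
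$$

**Part (a).** The tuple $(g_1,g_2,h)$ has divergence at most $6(\ln K+4)2^j\le2k^22^j$, so (14) applies to it. Let $c=(f,g_1,g_2)$. Since conditioning reduces entropy,

$$
\mathbb E\,H(Y\mid c(X))\ge\bar H-\Delta,\qquad \mathbb E\,I\big(Y;h(X)\mid c(X)\big)\le\Delta .
$$

By (1) and (13), we have $\mathbb E\,\mathrm{KL}(Q_S\|P_j)/m\le\bar H+3\delta+\eta$. The map $c$ has $M=K^{k+2}$ cells, and (5) implies $2K\sqrt{M/m}\le\delta$.

Since $c$ is independent of $(S,h)$, we may apply Lemma 4 for each value of $c$ and average. This gives

$$
\mathbb E\,\mathrm{TV}\big((c(X),h(X)),(c(X),Y)\big)^2\le\eta+4\delta+\Delta+2\sqrt{K\Delta}.
$$

We may assume $\Delta\le1$, since the claim is otherwise trivial. As $4\delta\le\Delta$, the right-hand side is at most $\eta+4\sqrt{K\Delta}$. Taking square roots and discarding the coordinate $f(X)$ proves the first claim.

For the second claim, take $g_1=h'$ and $g_2\sim P_j$. The event that the first and last coordinates differ has probability $\mathrm{Dis}(h,h')$ under one law and $\mathrm{TestErr}(h')$ under the other.

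**Parts (b) and (c).** Let $q(x)$ be the law of $Y$ given $f(X)=f(x)$. It is calibrated for every $f$. We will show that a network's predictions at two random inputs resemble independent draws from $q$. The use of successive observations to obtain such independence is in the spirit of Montanari (2008).

Fix $t<2^{j+1}$, and let $S$ have size $t$. Let $p_S(x,x')$ be the law of $(h(x),h(x'))$ under $h\sim P_j(\cdot\mid S)$. For independent $X,X'\sim\mathcal D$, define

$$
\tau=\mathbb E_{X,X'}\,\mathrm{TV}\big(p_S(X,X'),\ q(X)\otimes q(X')\big).
$$

Let $g$ consist of $k$ runs of guess-and-check on $S$. Its divergence from $P_j^{\otimes k}$ is at most $k\Lambda_j(t)\le2k^22^j$, so (14) applies. Let $\bar q(x)$ be the law of $Y$ given $(f(X),g(X))=(f(x),g(x))$. Let $\hat p(x,x')$ be the add-one estimator formed from the $k$ pairs $(g_l(x),g_l(x'))$.

By the chain rule, $p_S$ has expected log-loss $\Lambda_j(t+2)-\Lambda_j(t)$ on the pair of true labels. By Lemma 1, the expected log-loss of $\hat p$ is at most $\delta$ larger.

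Given the values of $f$ and $g$ at $X$ and $X'$, the pair of labels has law $\bar q\otimes\bar q$. Both $\hat p$ and $q\otimes q$ are functions of those values. Subtracting the conditional entropy from their log-losses and using (14), we get

$$
\begin{aligned}
\mathbb E\,\mathrm{KL}(\bar q\otimes\bar q\,\|\,\hat p)&\le\gamma_t:=\Lambda_j(t+2)-\Lambda_j(t)-2\bar H+\delta+2\Delta,\\
\mathbb E\,\mathrm{KL}(\bar q\otimes\bar q\,\|\,q\otimes q)&\le2\Delta .
\end{aligned}
$$

In particular, $\gamma_t\ge0$. Pinsker's inequality, Lemma 1 and the triangle inequality now give

$$
\mathbb E\,\tau\le\tfrac32\sqrt\delta+\sqrt{\gamma_t/2}+\sqrt\Delta .
$$

Let $T=2^{j+1}$. By telescoping and (13),

$$
\sum_{t<T}\big(\Lambda_j(t+2)-\Lambda_j(t)\big)\le\Lambda_j(T)+\Lambda_j(T+1)\le(2T+1)(\bar H+3\delta).
$$

Since $\bar H+3\delta\le\delta T$ by (5), the average of $\gamma_t$ over $t<T$ is at most $8\delta+2\Delta\le4\Delta$. The $\gamma_t$ are nonnegative, so their average over $2^j\le t<T$ is at most $8\Delta$. Hence, for a uniform sample size of level $j$,

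$$
\mathbb E\,\tau\le4\sqrt\Delta. \tag{15}
$$

Taking marginals shows that $\mathbb E_X\mathrm{TV}(\tilde h_S(X),q(X))\le\tau$. Because $f$ is independent of $(m,S)$, some fixed value of $f$ also satisfies (15). This proves (c).

For (b), fix $f$ and $S$. Let

$$
A=\mathbb E_X\|q(X)\|_2^2=\mathbb E_X\,q(X)_Y,\qquad U=1-\mathrm{Dis}(h,h'),\qquad V=1-\mathrm{TestErr}(h).
$$

Writing $Y'=y(X')$ and averaging over the two runs,

$$
\begin{aligned}
\mathbb EU&=\mathbb E\|\tilde h_S(X)\|_2^2, & \mathbb EU^2&=\mathbb E\|p_S(X,X')\|_2^2,\\
\mathbb EV&=\mathbb E\,\tilde h_S(X)_Y, & \mathbb EV^2&=\mathbb E\,p_S(X,X')_{Y,Y'}.
\end{aligned}
$$

The squared norms of two probability vectors differ by at most twice their total variation distance. So $\mathbb EU$ and $\mathbb EU^2$ are within $2\tau$ of $A$ and $A^2$ respectively. Similarly, $\mathbb EV$ and $\mathbb EV^2$ are within $\tau$ of $A$ and $A^2$.

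It follows that $\mathbb E(U-A)^2\le6\tau$ and $\mathbb E(V-A)^2\le3\tau$. Thus $\mathbb E|U-V|\le(\sqrt6+\sqrt3)\sqrt\tau$. Averaging over $f$, $m$ and $S$ with (15) gives the bound $9\Delta^{1/4}$. ∎

### 7.2 Proof of Theorem 1

Take $\delta=\varepsilon^4/(9^5K)$. Call a level $j\ge j_0+a$ *steep* if $G_{j-a}-G_{j+a}>5\delta$. At every other level $j\ge j_0+a$ we have $\Delta\le9\delta$, and all three bounds of Theorem 2 are at most $\varepsilon$.

It remains to count the steep levels. Greedily select steep levels $j_1<j_2<\cdots$ that are at least $3a$ apart. By (9),

$$
G_{j_{l+1}-a}\le G_{j_l+a}+4\delta<G_{j_l-a}-\delta .
$$

By (7), these values lie in $[0,\ln K+3]$. So we select $O(1/\delta)$ levels, and there are $O(a/\delta)$ steep levels in all. Adding the first $j_0+a$ levels proves the theorem. ∎

### 7.3 Proof of Theorem 3

We first replace Lemma 3 by a coding argument, following the idea of Manoj and Srebro (2023) of storing the index of a suitable random seed. Let $c:\mathcal X\to[M]$, and let each $q'(\cdot\mid z)$ be a probability vector with entries that are multiples of $2^{-r}$. We claim that for every $S$,

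$$
|h_S|\le\sum_{i=1}^m\log_2\frac1{q'(y_i\mid c(x_i))}+|c|+O\big(Mr+\ln(2md)\big). \tag{16}
$$

A *constraint* on a map $\omega:\mathcal X\to\{\pm1\}^r$ lists $m$ inputs and a set of allowed values for each. There are at most $2^N$ constraints, where $N=m(d+2^r)$.

Draw a list of $N2^{rm}$ independent uniform maps. A constraint that is satisfied with probability $p>0$ is missed by the first $\lceil N/p\rceil$ maps with probability at most $e^{-N}$. By a union bound, some list meets every satisfiable constraint within that many steps. The first such list can be computed from $(d,m,r)$.

Choose a table $T$ that turns $z$ and uniform bits into a draw from $q'(\cdot\mid z)$. The requirement that $x\mapsto T(c(x),\omega(x))$ fit $S$ is a constraint with $p\ge\prod_iq'(y_i\mid c(x_i))$. Describing $c$, $q'$, $(d,m,r)$ and the index of a suitable $\omega$ proves (16).

Now let $F(B)$ be the least value of $H(Y\mid c(X))$ over maps $c:\mathcal X\to[M]$ with $|c|+M\le B$. Assume $m\ge C\delta^{-2}\ln(2d)$, where $C$ is a large constant, and let $c$ attain $F(\delta^2m)$. Applying (16) with roundings of the conditional label distributions gives

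$$
\frac{\ln2}m\,\mathbb E|h_S|\le F(\delta^2m)+O(\delta).
$$

Applying (16) with one cell and a rounding of the uniform vector shows that $|h_S|=O(m)$ always. Hence, for $C$ large enough, the map $(c,h_{S'},h_S)$ is one of the competitors in $F(Cm)$.

Suppose that $F(\delta^2m)-F(Cm)\le\delta$. Put $c'=(c,h_{S'})$, which has at most $K\delta^2m$ cells. Then

$$
H(Y\mid c'(X))\ge F(\delta^2m)-\delta,\qquad I\big(Y;h_S(X)\mid c'(X)\big)\le\delta .
$$

Take $P(h)$ proportional to $2^{-|h|}$, so that $\mathrm{KL}(Q_S\|P)\le|h_S|\ln2$ by Kraft's inequality. Lemma 4, applied for each $S'$, bounds the expected squared distance between $(c'(X),h_S(X))$ and $(c'(X),Y)$ by $O(\sqrt\delta)$. The expected deviation from GDE is therefore $O(\delta^{1/4})$.

Finally, $F$ is nonincreasing and takes values in $[0,\ln K]$. It can drop by more than $\delta$ on at most $(\ln K)/\delta$ disjoint windows $[\delta^2m,Cm]$. So the excluded sample sizes, including the initial ones, occupy $O(\delta^{-1}\ln(1/\delta)+\ln\ln(4d))$ levels. Taking $\delta$ to be a small multiple of $\varepsilon^4$ completes the proof. ∎

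## 8 Further remarks

**Exceptions are unavoidable.** No interpolating learner satisfies GDE on all tasks at a prescribed sample size.

**Proposition 1.** For every interpolating learner and every $2\le m\le|\mathcal X|$, there is a task on which two independent runs on independent datasets satisfy $\mathbb E\,\mathrm{Dis}(h,h')-\mathbb E\,\mathrm{TestErr}(h)\ge1/21$.

*Proof.* Let $\mathcal D$ be uniform on $m$ inputs, and draw their labels independently and uniformly. A test input is absent from a dataset with probability $u=(1-1/m)^m\in[1/4,1/e]$. The expected error is $u(1-1/K)$. If exactly one run has seen the input, the runs disagree there with probability $1-1/K$. The expected gap is thus at least $(1-1/K)\,u(1-2u)\ge1/21$, and some fixed labeling attains this. ∎

**Feature calibration and distribution shift.** Fix a good level in Theorem 1. Let $L:\mathcal X\to[K]$ be an attribute that guess-and-check would learn to expected error $\varepsilon'$ from $m$ examples labeled by $L$. In part (a), let $g_2$ be such a learned classifier and let $g_1=h'$. Replacing $g_2$ by $L$ gives

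$$
\mathbb E\,\mathrm{TV}\Big(\big(h'(X),L(X),h(X)\big),\ \big(h'(X),L(X),Y\big)\Big)\le\varepsilon+\sqrt\eta+2\varepsilon'.
$$

Dropping $h'$ yields the feature calibration property of Nakkiran and Bansal (2020). Keeping $h'$ shows that GDE survives a shift to any learnable subpopulation $\{L=v\}$, with the bound divided by its probability.

**The price of doing better.** Applying part (a) in both directions shows that all learners with small $\eta$ have nearly the same test error at a good level. An interpolating learner that beats guess-and-check by $\gamma>2\varepsilon$ must therefore spend at least $(\gamma-2\varepsilon)^2m$ additional nats of expected PAC-Bayesian complexity.

**The eigenvalue for a ReLU body.** Take $\mathcal X=\{\pm1\}^d$ and one infinitely wide ReLU layer with standard Gaussian weights and biases. Then $\Sigma(x,x')=\kappa(\varrho)$, where $\varrho=(\langle x,x'\rangle+1)/(d+1)$ and $\kappa$ is the arc-cosine kernel (Cho and Saul, 2009). It satisfies

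$$
\kappa(0)=\frac1\pi,\qquad\kappa'(0)=\frac12,\qquad\kappa''(\varrho)=\frac1{\pi\sqrt{1-\varrho^2}} .
$$

Its Taylor coefficients are therefore nonnegative, and that of $\varrho^{2l}$ is $\Omega(l^{-5/2})$. Each entrywise power of the matrix $\varrho$ is positive semidefinite. Off the diagonal, $|\varrho|\le(d-1)/(d+1)$, so for $2l\ge(d+1)^2$ the corresponding power has least eigenvalue at least $1/2$ by diagonal dominance. Summing gives $\lambda=\Omega(d^{-3})$. For fixed $\varepsilon$, only $O(\ln d)$ of the $d$ levels below $|\mathcal X|$ are exceptional.

**Caveats.** We have not shown that SGD is efficient in the sense of Definition 1, so our results explain its behavior only to the extent that this idealization is accurate. Our proof uses an infinitely wide body, threshold units in the head, and a head that grows with the data. Parts (b) and (c) average over the sample sizes within a level. Finally, our constants are far too large to give numerical guarantees on current benchmarks, and we do not claim that the exponent $4$ is optimal.

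## 9 Conclusion

We have shown that calibration and GDE follow from economical interpolation, on every task and at all but a bounded number of scales. Where the learning curve is flat, the least expensive way to fit the unexplained labels is to imitate their distribution. A second network then serves as a fresh set of labels for the first. The main question that remains is whether gradient-based training interpolates this economically.

## References

- D. Agrawal, T. Papamarkou, and J. Hinkle. Wide neural networks with bottlenecks are deep Gaussian processes. *JMLR*, 2020.
- M. Bazinet, V. Zantedeschi, and P. Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.
- J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.
- G. Buzaglo et al. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. *ICML*, 2024.
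- P. Chiang et al. Loss landscapes are all you need: Neural network generalization can be explained without the implicit bias of gradient descent. *ICLR*, 2023.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.
- E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. B. Sengupta, and J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.
- I. Harel, W. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. *NeurIPS*, 2024.
- D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.
- Y. Jiang, V. Nagarajan, C. Baek, and J. Z. Kolter. Assessing generalization of SGD via disagreement. *ICLR*, 2022.
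- M. Kääriäinen. Generalization error bounds using unlabeled data. *COLT*, 2005.
- A. Kirsch and Y. Gal. A note on "Assessing generalization of SGD via disagreement". *TMLR*, 2022.
- D. Lee, B. Moniri, X. Huang, E. Dobriban, and H. Hassani. Demystifying disagreement-on-the-line in high dimensions. *ICML*, 2023.
- N. S. Manoj and N. Srebro. Shortest program interpolation learning. *COLT*, 2023.
- D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.
- C. Mingard, G. Valle-Pérez, J. Skalse, and A. Louis. Is SGD a Bayesian sampler? Well, almost. *JMLR*, 2021.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.
- V. Nagarajan. *Explaining generalization in deep learning: progress and fundamental limits*. PhD thesis, Carnegie Mellon University, 2021. arXiv:2110.08922.
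- P. Nakkiran and Y. Bansal. Distributional generalization: A new kind of generalization. arXiv:2009.08092, 2020.
- L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
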